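# NOISE CANNOT HIDE THE SPECTRUM: IDENTIFYING DYNAMICS WITH GEOMETRIC-MEAN EXCITATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Precision-weighted identification guarantees assume that the noise scales are calibrated and that the accurate samples excite every direction. We remove both assumptions. An unobserved adversary chooses the covariance of each Gaussian disturbance from the past, with standard deviations anywhere between $1/\kappa$ and $\kappa$. From one trajectory of amplitude at most $\kappa$, we estimate an $n\times n$ transition to error $O(\sqrt{n\log(\kappa T)/T})$. The error is measured in a data-dependent operator norm in which the transition itself is bounded by a universal constant. The characteristic polynomial is therefore identifiable under every covariance schedule. Conversely, among stable systems with real spectrum, nothing else is. The guarantee extends to abrupt changes and to states hidden by unknown sensor noise. For observed states, a polynomial-time algorithm attains error $\mathrm{poly}(n,\log\kappa T)/\sqrt T$.

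## 1 INTRODUCTION

An aircraft in turbulence and a bridge under traffic are driven by disturbances whose size and direction vary greatly. Each disturbance plays two roles in identification: it corrupts the current transition, and it excites the next one. Calm periods give accurate responses but may give small regressors. Rough periods do the opposite. An unfavorable schedule might therefore keep precision and excitation apart indefinitely.

We study

$$x_t=Ax_{t-1}+w_t,\qquad z_t=x_t+v_t, \tag{1}$$

where $A$ and the noise covariances $Q_t,R_t$ are unknown. A known observation matrix of full column rank reduces to this form. The analysis of the Dual-Arm Kalman Filter (DAKF; Anonymous, 2026) bounds the identification error of such systems conditionally. It needs calibrated variances and precision-weighted persistent excitation (PW-PE), and it retains a filtering bias that need not vanish. Replacing the schedule by uniform upper and lower noise levels instead gives bounds polynomial in their ratio.

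We ask what can be identified when nature controls the whole schedule and never reveals it.

The answer is the spectrum. To see why, consider scalar noise with standard deviations $\sigma_t$. Transition $t$ has signal-to-noise ratio at least of order $\sigma_{t-1}/\sigma_t$. Nature can make most of these ratios tiny, but their product telescopes, so their geometric mean is almost one. We construct an estimator whose error is governed by this geometric mean, in all directions at once.

We make three contributions. First, we obtain the rate $\sqrt{n/T}$, up to a logarithm, with no excitation condition, calibration or residual bias. Second, we show that a change of basis makes any trajectory in general position persistently exciting, which yields a polynomial-time estimator. Third, we prove that only spectral quantities can be learned this robustly, and that the main restrictions of our theorem are necessary.

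## 2 RELATED WORK

**Finite-sample identification.** Simchowitz et al. (2018) and Sarkar & Rakhlin (2019) give near-optimal single-trajectory bounds for least squares, which Zhou & Tu (2026) refine. Heavy tails are treated by Kanakeri & Mitra (2025) with independent trajectories and by Yang & Shin (2026) with one trajectory. Kim & Lavaei (2026) obtain a root-$T$ rate for Huber regression under independent noise with positive density near zero. Weak excitation can make entrywise recovery exponentially hard (Tsiamis & Pappas, 2021). We know of no earlier guarantee for arbitrary unknown covariance schedules whose dependence on their range is logarithmic.

**Nonstationary excitation.** The closest work in aim is that of Benveniste & Fuchs (1985) and Benveniste & Mevel (2007). They prove asymptotic consistency of modal estimates under nonstationary noise, assuming a uniform excitation condition. Xu & Phillips (2008) and Patilea & Raïssi (2012) adapt to deterministic variances that are regular functions of $t/T$. Our covariances may change at every step in response to the trajectory.

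**Unequal precision.** DAKF and the bandit method of Zhao et al. (2026) obtain harmonic-type rates from known or revealed scales. With unknown scales, that rate is unattainable even for a common mean (Liang & Yuan, 2020), although medians adapt partially (Devroye et al., 2023).

**Signs and rescaling.** Our score builds on sign instruments (So & Shin, 1999), sign tests under unknown heteroscedasticity (Coudin & Dufour, 2009) and regression depth (Rousseeuw & Hubert, 1999). Our algorithm combines self-weighted robust regression (Ling, 2005) with rescaling in the tradition of Tyler (1987), Forster (2002) and Diakonikolas et al. (2023). Those rescalings balance an unordered set of directions. Ours must also ensure that each direction occurs at times not followed by a large jump.

## 3 IDENTIFICATION WITHOUT CALIBRATION

### 3.1 Setting and the two observation models

Let Eq. (1) hold in $\mathbb R^n$ for $t=-1,0,\ldots,T$. Let $(\mathcal F_t)$ be a filtration, constant for $t\le-2$, with $x_{-2}$ measurable with respect to $\mathcal F_{-2}$. Write $w_t=Q_t^{1/2}\gamma_t$ and $v_t=R_t^{1/2}\gamma_t'$, with $Q_t\succ0$. The pair $(\gamma_t,\gamma'_t)\sim\mathcal N(0,I_{2n})$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. We distinguish two models by a lag $k$.

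- **Observed state ($k=1$).** Here $R_t=0$, and $Q_t$ is any $\mathcal F_{t-1}$-measurable matrix.
- **Hidden state ($k=2$).** Here $Q_t,R_t$ are any $\mathcal F_{t-3}$-measurable matrices. This includes every deterministic schedule.

The estimator sees only the $z_t$. The filtration may contain unobserved randomness, so Gaussian scale mixtures and stochastic volatility are included.

Fix a known $\kappa\ge2$ with $\|A\|\le\kappa$. Unmarked norms are Euclidean or spectral. The *range event* $\mathcal R$ is that, for all $t$,

$$\kappa^{-2}I\preceq Q_t\preceq\kappa^2I,\qquad R_t\preceq\kappa^2I,\qquad \|x_t\|,\|z_t\|\le\kappa. \tag{2}$$

For $\delta\in(0,1/2)$, a statement holds *at level $\delta$* if the probability that $\mathcal R$ occurs and the statement fails is at most $\delta$. Set

$$L=\log(\kappa T/\delta),\qquad \varepsilon=\sqrt{nL/T},\qquad \eta=\kappa^{-3}/T.$$

We write $\operatorname{AM}$ and $\operatorname{GM}$ for arithmetic and geometric means over $t=1,\ldots,T$. Constants $c,C$, including those implicit in $\asymp$, are universal and may change between occurrences.

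### 3.2 A score for candidate transitions

Let $[y]=|y|+\eta$, and let $\psi(y)=\max\{-1,\min\{1,y/\eta\}\}$ be a softened sign. For the residual $\xi_t(u,b)=u^\top z_t-b^\top z_{t-1}$, define

$$D(B)=\max_{\|u\|=1,\ \|a\|\le2\kappa^2}\left|\operatorname{AM}\,\psi(a^\top z_{t-k})\,\psi\big(\xi_t(u,B^\top u)\big)\right|, \tag{3}$$

$$\Lambda(B)=\max_{\|u\|=1,\ \|b\|\le\kappa}\frac{\operatorname{GM}[\xi_t(u,B^\top u)]}{\operatorname{GM}[\xi_t(u,b)]}. \tag{4}$$

The first quantity checks whether past observations predict the residual signs. The second checks whether another predictor has much smaller typical residuals. Our estimate is

$$\widehat A\in\arg\min_{\|B\|\le\kappa}J(B),\qquad J(B)=(D(B)+\varepsilon)\Lambda(B). \tag{5}$$

A minimizer exists by continuity.

### 3.3 Rescaling and convex regression

We do not know how to minimize $J$ efficiently. For observed states, Algorithm 1 is a tractable alternative. Given an invertible $S$, write $y_t=Sx_t$ and

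$$\Gamma(S)=\operatorname{AM}\frac{y_{t-1}y_{t-1}^\top}{\|y_{t-1}\|^2+\|y_t\|^2}.$$

This Gram matrix discounts regressors that are followed by a jump. Put $\alpha=1/(1000nL)$ and $K=C_1/\alpha$, where $C_1$ is a sufficiently large universal constant. Let $h$ be the Huber function on $\mathbb R^n$ whose gradient is the projection onto the ball of radius $3K$.

> **Algorithm 1** Rescaled Huber identification
>
> 1. Set $S=I$.
> 2. While $\Gamma(S)$ has a unit eigenvector $e$ with eigenvalue below $\alpha$, replace $S$ by $(I+ee^\top)S$.
> 3. Find $B$ minimizing $F(B)=\operatorname{AM}\,h\big((y_t-By_{t-1})/\|y_{t-1}\|\big)$ to within $\alpha/T$.
> 4. Return $S$ and $\widetilde A=S^{-1}BS$.

## 4 GUARANTEES THROUGH GEOMETRIC-MEAN EXCITATION

### 4.1 The norm generated by a trajectory

Given $\mathcal F_{t-k}$, the true residual $z_t-Az_{t-1}$ has covariance $\Sigma_t=Q_t+R_t+AR_{t-1}A^\top$. Let $\sigma_t(u)^2=u^\top\Sigma_tu$.

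**Definition 1 (Geometric-mean excitation).** *The excitation and the noise level in direction $u$ are*

$$f(u)=\operatorname{GM}\big(|u^\top z_t|+\eta\|u\|\big),\qquad g(u)=\operatorname{GM}\,\sigma_t(u).$$

*The excitation norm is $N(u)=\inf\{\sum_if(u_i):\sum_iu_i=u\}$, over finite decompositions. For a matrix $M$, set $\|M\|_N=\sup_{u\ne0}N(M^\top u)/N(u)$.*

Thus $N$ is the largest norm below $f$, and it depends only on the observations. The cost of sensor noise is measured by

$$r=\operatorname{GM}\,r_t,\qquad r_t^2=1+\|Q_t^{-1/2}R_tQ_t^{-1/2}\|.$$

For observed states, $r=1$. The estimator does not need to know $r$.

### 4.2 Identification accuracy and the spectrum

**Theorem 1 (Identification under every schedule).** *Let $T\ge nL$ and $\Delta_B=(A-B)A^{k-1}$. At level $\delta$, we have $J(A)\le Cr\varepsilon$ and, simultaneously for all $u$ and all $\|B\|\le\kappa$,*

$$f(\Delta_B^\top u)\le Cr^2J(B)\,g(u), \tag{6}$$

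$$g(u)\le Crf(u),\qquad f(A^\top u)\le Crf(u). \tag{7}$$

*Consequently,*

$$\big\|(\widehat A-A)A^{k-1}\big\|_N\le Cr^4\sqrt{\frac{n\log(\kappa T/\delta)}{T}},\qquad \|A\|_N\le Cr. \tag{8}$$

The sign statistic controls an arithmetic mean of bounded error-to-residual ratios. The AM–GM inequality turns this into a ratio of geometric means, which no longer depends on how precision and excitation are aligned in time. Equation (7) then supplies the excitation. Appendix A.2 contains the proof.

Both halves of Eq. (8) hold in the same norm. This gives conclusions that do not mention $N$. Let $\chi_A$ be the characteristic polynomial of $A$.

**Corollary 1 (Euclidean and spectral error).** *On the event of Theorem 1:*

*(a) If $\nu^2$ is the geometric mean of the condition numbers of $\Sigma_t$, then $\|(\widehat A-A)A^{k-1}\|\le C\nu r^4\varepsilon$.*

*(b) For observed states, the coefficients of $\chi_{\widehat A}-\chi_A$ have modulus at most $C^n\varepsilon$. For every $j\ge1$ and every simple eigenvalue $\lambda$ of $A$,*

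$$\frac1n\big|\operatorname{tr}\widehat A^j-\operatorname{tr}A^j\big|\le C^j\varepsilon,\qquad \operatorname{dist}(\lambda,\operatorname{spec}\widehat A)\le\frac{C^n\varepsilon}{|\chi_A'(\lambda)|}. \tag{9}$$

*(c) For hidden states and invertible $A$, part (b) holds for $A/r$ and $\widehat A/r$ with $\varepsilon'=(Cr)^{n+3}\varepsilon/|\det A|$ in place of $\varepsilon$, provided $\varepsilon'\le1$.*

Part (a) says that arbitrary unknown changes in overall noise level cost only a logarithm. Part (b) also allows arbitrary changes in noise direction. Its constants involve neither the eigenvectors nor a stability margin.

**Remark 1 (Weighted excitation is automatic).** Take observed states with $Q_t=\sigma_t^2I$. Equation (7), an index shift and AM–GM give $\operatorname{AM}([u^\top x_{t-1}]^2/\sigma_t^2)\ge c$ for every unit $u$. Hence

$$\sum_{t=1}^T\frac{x_{t-1}x_{t-1}^\top}{\sigma_t^2}\succeq(cT-1)I.$$

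The precision-weighted design of the true states thus grows linearly under every predictable schedule in the range (2).

### 4.3 Excitation after a change of basis

The next statement is deterministic and uses no dynamics.

**Lemma 1 (Rescaling a sequence).** *Let $x_0,\ldots,x_T$ be nonzero vectors of norm at most $\kappa$, with $T\ge1/\alpha$. Suppose $\operatorname{AM}\min\{1,\eta^2/(u^\top x_t)^2\}\le\alpha$ for every unit $u$. Then step 2 of Algorithm 1 reaches $\Gamma(S)\succeq\alpha I$ after at most $8nL$ updates.*

The hypothesis only prevents the sequence from spending much time extremely close to one hyperplane.

**Theorem 2 (Polynomial-time identification).** *Suppose the state is observed and $T\ge Cn^6L^5$. At level $\delta$, Algorithm 1 uses $\mathrm{poly}(n,T,L)$ arithmetic operations and eigenvector computations, and*

$$\|S(\widetilde A-A)S^{-1}\|_F\le\frac{Cn^3L^{5/2}}{\sqrt T},\qquad \|SAS^{-1}\|\le CnL. \tag{10}$$

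For fixed $n$, the argument of Corollary 1(b) then recovers the characteristic polynomial at rate $T^{-1/2}$, up to powers of $L$. Appendices A.4 and A.5 prove the lemma and the theorem.

### 4.4 Changes and calm intervals

The score also decides when a model should be replaced. Let $A_t$ be a deterministic piecewise-constant sequence with $\|A_t\|\le\kappa$, and suppose a bound $r_t\le\bar r$ is known. A *window* $W$ consists of $\ell+2$ consecutive times, with $\ell\ge3nL$. A subscript $W$ denotes a quantity computed on that window, with $(\ell,\delta/T^2)$ in place of $(T,\delta)$. A matrix $B$ of norm at most $\kappa$ *passes* $W$ if $J_W(B)\le C\bar r\varepsilon_W$, with the constant of Theorem 1.

At time $t$, find the earliest $t_*$ for which some matrix passes every window in $[t_*,t]$. Keep the previous estimate if it does so, and otherwise choose one that does. Call the result $\widehat A_t$.

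**Corollary 2 (Retention and replacement).** *At level $\delta$, whenever the transition is constant on $[t_0,t]$, we have $t_*\le t_0$. Moreover, $\Delta=(A_t-\widehat A_t)A_t^{k-1}$ satisfies*

$$f_W(\Delta^\top u)\le C\bar r^3\varepsilon_W\,g_W(u),\qquad\|\Delta\|_{N_W}\le C\bar r^4\varepsilon_W$$

*for every $u$ and every window $W\subset[t_0,t]$.*

A change of variance therefore never causes valid data to be discarded. Calm intervals are also used automatically. If the current regime contains a window with excitation of order one and noise level $\sigma$ in every direction, then $\|\Delta\|=O(\bar r^3\sigma\sqrt{nL/\ell})$.

### 4.5 Constant noise is least favorable

For known deterministic schedules, the geometric-mean principle holds with leading constant one. The matrix geometric mean $\bar Q$ is the unique positive-definite solution of $\sum_{t=1}^T\log(\bar Q^{-1/2}Q_t\bar Q^{-1/2})=0$ (Moakher, 2005).

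**Proposition 1 (Information comparison).** *Let the state be observed from $x_0=0$, with known deterministic $Q_t$ satisfying (2). The Fisher information about $A$ in any direction $\Delta$ satisfies*

$$\sum_{t=1}^T\mathbb E\|Q_t^{-1/2}\Delta x_{t-1}\|^2\ \ge\ \sum_{j=1}^{T-1}(T-j-8j\log\kappa)_+\,\|\bar Q^{-1/2}\Delta A^{j-1}\bar Q^{1/2}\|_F^2 .$$

The constant schedule $\bar Q$ has information equal to the right side with coefficients $T-j$. Up to this boundary term, variation in the covariance can only add information.

## 5 LOWER BOUNDS

### 5.1 Can anything besides the spectrum be identified?

Corollary 1 gives consistent estimates of every continuous function of $\chi_A$ when $\kappa$ is polynomial in $T$. The converse needs only constant noise.

**Theorem 3 (Only the spectrum survives).** *Let $\Psi$ be a real function on the $n\times n$ matrices with all eigenvalues in $(-1,1)$. Let the state be observed and start at zero. Suppose an estimator converges in probability to $\Psi(A)$ for each such $A$, uniformly over constant covariances $T^{-2n-2}I\preceq Q\preceq I$. Then $\Psi(A)$ depends only on $\chi_A$. This remains true if $Q$ is revealed.*

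### 5.2 Which restrictions are necessary?

Call two sequences of models *indistinguishable* if the total variation distance between their observation laws tends to zero.

**Proposition 2 (Limits of the guarantees).**

*(a) Rate. For observed states, $Q_t=I$ and $T\ge n$, every estimator has spectral-norm error at least $c\sqrt{n/T}$ with probability at least $1/3$, for some $\|A\|\le1/2$.*

*(b) Range. With $\log\kappa=(T+1)\log T$, a deterministic schedule makes the scalar transitions $0$ and $1/2$ indistinguishable.*

*(c) Powers. As $n\to\infty$, there are indistinguishable observed-state models with $\varepsilon\le e^{-cn}$ whose values of $n^{-1}\operatorname{tr}A^n$ differ by $1/2$.*

*(d) Sensor noise. For hidden states with $r\le3$ and unknown constant variances, the scalar transitions $a$ and $2a$ can be indistinguishable whenever $a=o(T^{-1/4})$.*

*(e) Partial observation. There is a family of observable two-state systems, with one output and constant well-conditioned noise, whose spectra differ and whose output laws coincide.*

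Corollary 1(a) is thus optimal up to $\sqrt L$ for isotropic noise. For fixed $n$, consistency holds when $\log\kappa=o(T)$ and can fail at order $T\log T$. Parts (c)–(e) explain the exponential factor in Eq. (9), the factor $A$ in Eq. (8), and the full-rank observation model.

## 6 DISCUSSION AND LIMITATIONS

A covariance schedule determines the coordinates in which a transition can be learned. It cannot prevent learning in those coordinates, and the data reveal which coordinates they are.

The results concern identification by the estimators above. They do not establish convergence of DAKF's filtered-state recursion or bound its state error. The noise is conditionally Gaussian, and the range condition excludes sustained exponential growth. We have not optimized the powers of $r$ or determined whether the factor $\sqrt L$ is necessary. Efficient algorithms for hidden states, or with the optimal dependence on $n$, remain open. We report no experiments.

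## A PROOFS OF THE GUARANTEES

### A.1 Gaussian estimates and uniform averages

Let $Y\sim\mathcal N(\mu,s^2)$, allowing $s=0$, and let $m^2=\mu^2+s^2>0$. For every $\lambda>0$,

$$\Pr(|Y|\le\lambda m)\le C\lambda,\qquad \Pr(|Y|\ge m)\ge\tfrac17,\qquad \mathbb E\big([Y]/[m]\big)^{\pm1/2}\le C. \tag{11}$$

If $s\ge|\mu|$, the density of $Y$ is at most $1/m$. Otherwise, unimodality bounds it by $2/|\mu|\le3/m$ on $[-|\mu|/2,|\mu|/2]$. This proves the first claim for $\lambda\le1/3$, and larger $\lambda$ are trivial. The second follows from $|\mu|+s\ge m$ and $\Pr(\mathcal N(0,1)\ge1)>1/7$. For the third, note that $[Y]/[m]$ lies between $1$ and $|Y|/m$. Jensen's inequality handles the positive power, and the first claim handles the negative power.

Also, $\mathbb E\psi(Y)$ has the sign of $\mu$, and

$$|\mathbb E\psi(Y)|\ge\tfrac23\min\{1,|\mu|/(s+\eta)\}. \tag{12}$$

Indeed, $\psi(y)=\mathbb E\operatorname{sgn}(y+\eta U)$ for an independent $U$ uniform on $[-1,1]$. Thus $\mathbb E\psi(Y)=\operatorname{sgn}(\mu)\Pr(|V|\le|\mu|)$, where $V=Y-\mu+\eta U$ is symmetric and unimodal. The distribution function of $|V|$ is concave and exceeds $2/3$ at $s+\eta$.

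**Lemma 2 (Uniform averages).** *Let $1\le j\le3$, and let $\theta$ range over a subset of a ball of radius $(\kappa T)^C$ in $\mathbb R^p$. Suppose $\phi_t(\theta)$ is $\mathcal F_t$-measurable and $\mathbb E[e^{\phi_t(\theta)}\mid\mathcal F_{t-j}]\le e^\beta$. Suppose also that $\phi_t$ is $(\kappa T)^C$-Lipschitz in $\theta$ on $\mathcal R$. Then, at level $\delta/10$,*

$$\sup_\theta\operatorname{AM}\phi_t(\theta)\le\beta+C'pL/T.$$

*In particular, let $|Z_t(\theta)|\le1$ be adapted, with $Z_t$ and $\bar Z_t=\mathbb E[Z_t\mid\mathcal F_{t-j}]$ Lipschitz in the same sense. Then $\sup_\theta|\operatorname{AM}(Z_t-\bar Z_t)|\le C'\sqrt{pL/T}$ at level $\delta/5$.*

*Proof.* Along each residue class modulo $j$, iterated conditioning gives $\mathbb E\exp\sum_t(\phi_t(\theta)-\beta)\le1$. Apply Markov's inequality to each class and each point of a net of mesh $(\kappa T)^{-C-1}$. The net has $e^{O(pL)}$ points. On $\mathcal R$, moving to the nearest net point changes the average by at most $1/T$.

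The last statement is trivial if $\lambda=\sqrt{pL/T}>1$. Otherwise take $\phi_t=\pm\lambda(Z_t-\bar Z_t)$, for which Hoeffding's lemma gives $\beta=\lambda^2/2$. ∎

We also use the following *shift rule*. Suppose a sequence lies between $(\kappa T)^{-C}$ and $(\kappa T)^C$. Shifting its index by at most two changes its geometric mean by a factor of at most $e^{4CL/T}$, which is bounded because $T\ge L$.

### A.2 Proof of Theorem 1

Put $d=2k-1$ and $\|u\|_M^2=u^\top Mu$. For $1\le j\le d$, the states and observations through time $t$ are jointly Gaussian given $\mathcal F_{t-j}$, since their covariances are already determined. By homogeneity, take $\|u\|=1$. For $\|b\|\le\kappa$ and $\|a\|\le2\kappa^2$, define

$$m_{t,j}(u,b)^2=\mathbb E[\xi_t(u,b)^2\mid\mathcal F_{t-j}],\qquad Z_t=\psi(a^\top z_{t-k})\psi(\xi_t(u,b)),\qquad\bar Z_t=\mathbb E[Z_t\mid\mathcal F_{t-d}].$$

**Step 1: concentration.** On $\mathcal R$, we have $m_{t,j}\ge1/\kappa\ge\eta$. The function $m_{t,j}$ is a seminorm in $(u,b)$, bounded by $\kappa^C\|(u,b)\|$. The same bound holds for the conditional root mean square of $a^\top z_{t-k}$ as a function of $a$. The functions $\psi$ and $\log[\cdot]$ are $1/\eta$-Lipschitz. Lemma 2 therefore applies to $Z_t$ and, by Eq. (11), to $\pm\frac12\log([\xi_t]/[m_{t,j}])$. At level $\delta$, uniformly in $u,b,a,j$,

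$$\operatorname{GM}[\xi_t(u,b)]\asymp\operatorname{GM}m_{t,j}(u,b),\qquad|\operatorname{AM}(Z_t-\bar Z_t)|\le C\varepsilon. \tag{13}$$

We work on the intersection of this event with $\mathcal R$. Note that $f(u)=\operatorname{GM}[\xi_t(u,0)]$.

**Step 2: the true transition has a small score.** Let $s_t^2=\operatorname{Var}(\xi_t(u,b)\mid\mathcal F_{t-k})$, which is $\mathcal F_{t-d}$-measurable. If $k=1$, then $s_t=\sigma_t(u)$. If $k=2$, then

$$s_t^2=\|u\|_{Q_t+R_t}^2+\|A^\top u-b\|_{Q_{t-1}}^2+\|b\|_{R_{t-1}}^2.$$

Since $R_{t-1}\preceq(r_{t-1}^2-1)Q_{t-1}$, the triangle and Cauchy–Schwarz inequalities give

$$\|A^\top u\|_{R_{t-1}}^2\le r_{t-1}^2\big(\|A^\top u-b\|_{Q_{t-1}}^2+\|b\|_{R_{t-1}}^2\big).$$

In both models, therefore, $\sigma_t(u)\le r_{t-1}s_t\le r_{t-1}m_{t,k}(u,b)$. Equation (13) and the shift rule yield

$$g(u)\le Cr\operatorname{GM}[\xi_t(u,b)]\quad\text{for all }\|b\|\le\kappa. \tag{14}$$

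Taking $b=0$ proves the first half of Eq. (7).

For $b=A^\top u$, the residual is $\mathcal N(0,\sigma_t(u)^2)$ given $\mathcal F_{t-k}$. Hence $\bar Z_t=0$, so $D(A)\le C\varepsilon$. Equation (13) also gives

$$\operatorname{GM}[\xi_t(u,A^\top u)]\le Cg(u). \tag{15}$$

Equations (14) and (15) imply $\Lambda(A)\le Cr$. Thus $J(A)\le Cr\varepsilon$.

**Step 3: observed excitation is state excitation.** Let $\tau_t(a)^2=\mathbb E[(a^\top x_{t-k})^2\mid\mathcal F_{t-d}]$. We claim that, for every $a$,

$$f(a)\le Cr\operatorname{GM}\big(\tau_t(a)+\eta\|a\|\big). \tag{16}$$

Assume $\|a\|=1$. For $k=1$, this is the shift rule. For $k=2$, we have $\tau_t(a)\ge\|a\|_{Q_{t-2}}$, and hence

$$m_{t-2,1}(a,0)^2=\tau_t(a)^2+\|a\|_{R_{t-2}}^2\le r_{t-2}^2\tau_t(a)^2.$$

Equation (13) and the shift rule prove the claim.

Next, $\tau_t(A^\top u)\le m_{t-k+1,k}(u,0)$, because adding the centered noise at time $t-k+1$ increases the second moment. Also $\eta\|A^\top u\|\le1/\kappa\le m_{t-k+1,k}(u,0)$. Equations (16) and (13), with a shift, give $f(A^\top u)\le Crf(u)$. This completes Eq. (7).

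**Step 4: a wrong transition leaves correlated signs.** Fix $B$, and take $b=B^\top u$ and $a=\Delta_B^\top u$. Then $\|a\|\le2\kappa^2$ and

$$\mathbb E[\xi_t(u,b)\mid\mathcal F_{t-k}]=a^\top x_{t-k}=:\mu_t.$$

Abbreviate $\tau_t=\tau_t(a)$ and $m_t=m_{t,d}(u,b)=(\tau_t^2+s_t^2)^{1/2}$.

Condition on $\mathcal F_{t-d}$ and $x_{t-k}$. The variables $a^\top z_{t-k}$ and $\xi_t(u,b)$ are then independent Gaussians with the same mean $\mu_t$. The first depends on $\gamma'_{t-k}$, and the second on later standardized noises. Their standard deviations are $\|a\|_{R_{t-k}}\le r_{t-k}\tau_t$ and $s_t$.

By Eq. (12), the conditional mean of $Z_t$ is nonnegative. If $|\mu_t|\ge\tau_t\ge\eta$, it is at least

$$\frac49\cdot\frac1{2r_{t-k}}\cdot\frac{\tau_t}{2m_t}.$$

By Eq. (11), the event $|\mu_t|\ge\tau_t$ has probability at least $1/7$ given $\mathcal F_{t-d}$. If instead $\tau_t<\eta$, then $\tau_t/m_t\le\eta\kappa\le1/T$. Finally, $\eta\|a\|/m_t\le2/T$. In all cases,

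$$\frac{\tau_t+\eta\|a\|}{r_{t-k}\,m_t}\le63\bar Z_t+\frac3T.$$

The right side has arithmetic mean at most $C(D(B)+\varepsilon)$, by Eq. (13). AM–GM and the shift rule give

$$\operatorname{GM}(\tau_t+\eta\|a\|)\le Cr(D(B)+\varepsilon)\operatorname{GM}m_t.$$

Equations (13), (4) and (15) give

$$\operatorname{GM}m_t\le C\operatorname{GM}[\xi_t(u,B^\top u)]\le C\Lambda(B)g(u).$$

Combining these two bounds with Eq. (16) proves Eq. (6).

**Step 5: passage to a norm.** Suppose $f(M^\top u)\le\beta f(u)$ for every $u$. Any decomposition $u=\sum_iu_i$ then gives

$$N(M^\top u)\le\sum_if(M^\top u_i)\le\beta\sum_if(u_i),$$

so $\|M\|_N\le\beta$. Apply this to $M=A$ and $M=\Delta_{\widehat A}$, using Eqs. (6), (7) and $J(\widehat A)\le J(A)$. This proves Eq. (8). ∎

### A.3 Proofs of the corollaries

**Corollary 1(a).** Equations (6) and (7) give $g(\Delta_{\widehat A}^\top u)\le Cr^4\varepsilon g(u)$. For every $a\neq0$, the ratio $g(a)/\|a\|$ lies between $\operatorname{GM}\lambda_{\min}(\Sigma_t)^{1/2}$ and $\operatorname{GM}\lambda_{\max}(\Sigma_t)^{1/2}$. These endpoints have ratio $\nu$.

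**Corollary 1(b).** The norm $\|\cdot\|_N$ is submultiplicative and dominates the spectral radius. Both $A$ and $\widehat A$ have norm at most $C$. Telescoping $\widehat A^j-A^j$ and using $|\operatorname{tr}M|\le n\|M\|_N$ proves the trace bound.

For $M\in\{A,\widehat A\}$, on a circle $|\zeta|=c$ of sufficiently small universal radius,

$$\det(I-\zeta M)=\exp\Big(-\sum_{j\ge1}\zeta^j\operatorname{tr}M^j/j\Big).$$

The two exponents have modulus at most $n$ and differ by at most $n\varepsilon$. The determinants therefore differ by at most $ne^n\varepsilon$. Cauchy's estimate gives the coefficient bound.

All eigenvalues have modulus at most $C$. Hence $|\chi_{\widehat A}(\lambda)|$ and $|\chi'_{\widehat A}(\lambda)-\chi_A'(\lambda)|$ are at most $C^n\varepsilon$. Let $\rho\le C$ be the distance in Eq. (9). The partial-fraction expansion of $\chi'_{\widehat A}/\chi_{\widehat A}$ gives $\rho|\chi'_{\widehat A}(\lambda)|\le n|\chi_{\widehat A}(\lambda)|$. Thus $\rho|\chi_A'(\lambda)|\le C^n\varepsilon$.

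**Corollary 1(c).** The coefficient of $\lambda^{n-j}$ in $\chi_A$ has modulus at most $\binom nj(Cr)^j$. Cayley–Hamilton gives $\|A^{-1}\|_N\le2^n(Cr)^{n-1}/|\det A|$. Hence $\|\widehat A-A\|_N\le\varepsilon'$, and the proof of (b) applies to $A/r$ and $\widehat A/r$.

**Corollary 2.** Apply Theorem 1 to each of the at most $T^2$ windows on which the transition is constant. The matrix $A_t$ then passes every window in $[t_0,t]$, so $t_*\le t_0$. Consequently $\widehat A_t$ passes those windows too. Equations (6), (7) and Step 5 give the bounds. ∎

### A.4 Proof of Lemma 1

For $0\le t\le T$, define an envelope and a potential by

$$E_t=\eta^2\|S\|^2+\sum_{j=0}^T2^{-|t-j|}\|y_j\|^2,\qquad \Phi(S)=\operatorname{AM}\log E_t-\frac2n\log|\det S|.$$

Put $P=1+3\kappa^2/\eta^2\le e^{8L}$. Since $|\det S|\le\|S\|^n$, we always have $\Phi(S)\ge\log\eta^2$. Initially, $\Phi(I)\le\log\eta^2+8L$. It suffices to show that each update lowers $\Phi$ by at least $1/n$.

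The envelope satisfies $E_j/E_t\le\min\{2^{|t-j|},P\}$. Consequently,

$$\sum_t\frac{2^{-|t-j|}}{E_t}\le\frac1{E_j}\sum_{i\in\mathbb Z}\min\{1,P2^{-|i|}\}\le\frac{2\log_2P+5}{E_j}\le\frac{27L}{E_j}.$$

An update adds $3(e^\top y_j)^2$ to $\|y_j\|^2$ and at most quadruples $\|S\|^2$. Using $\log(1+x)\le x$, the increase in $\operatorname{AM}\log E_t$ is at most

$$3\operatorname{AM}\frac{\eta^2\|S\|^2}{E_t}+\frac{81L}{T}\sum_{j=0}^T\frac{(e^\top y_j)^2}{E_j}.$$

If $u$ is a top right singular vector of $S$, then $\|y_t\|\ge\|S\||u^\top x_t|$. The hypothesis therefore bounds the first term by $3\alpha$.

For $j<T$, we have $E_j\ge(\|y_j\|^2+\|y_{j+1}\|^2)/2$. The second term is thus at most $81L(2e^\top\Gamma(S)e+1/T)\le243L\alpha$.

The total increase is below $1/(4n)$. The determinant doubles, which subtracts $(2\log2)/n$. The net decrease exceeds $1/n$. ∎

### A.5 Proof of Theorem 2

**Termination.** For unit $u$, let

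$$Z_t(u)=\min\left\{1,\frac{(\eta+|u^\top Ax_{t-1}|/K)^2}{(u^\top x_t)^2}\right\}.$$

On $\mathcal R$, the numerator is at most $(1/T+1/K)^2m_{t,1}(u,0)^2$. Integrating the first bound in Eq. (11) gives $\mathbb E[Z_t\mid\mathcal F_{t-1}]\le C(1/T+1/K)$. The map $(p,q)\mapsto\min\{1,p^2/q^2\}$ is $C/\eta$-Lipschitz for $p\ge\eta$, so Lemma 2 applies. For large $C_1$ and the stated $T$,

$$\sup_{\|u\|=1}\operatorname{AM}Z_t(u)\le C/K+C\varepsilon<\alpha. \tag{17}$$

The states are nonzero almost surely, so Lemma 1 gives termination. At termination, every unit $e$ satisfies

$$\operatorname{AM}\min\{1,(e^\top y_{t-1})^2/\|y_t\|^2\}\ge e^\top\Gamma(S)e\ge\alpha. \tag{18}$$

**Bounds on the new coordinates.** Suppose $\|S\|\|S^{-1}\|>\kappa/\eta$. Take a bottom left singular vector $e$ and a top right singular vector $u$ of $S$. Then $|e^\top y_{t-1}|/\|y_t\|\le\eta/|u^\top x_t|$, so Eqs. (17) and (18) conflict.

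Let $A_S=SAS^{-1}$, and suppose $\|A_S\|>K$. Choose unit $e,e'$ with $A_S^\top e'=\|A_S\|e$, and let $u=S^\top e'/\|S^\top e'\|$. Then

$$\frac{|e^\top y_{t-1}|}{\|y_t\|}\le\frac{|u^\top Ax_{t-1}|}{K|u^\top x_t|},$$

which gives the same conflict. Hence $\|S\|\|S^{-1}\|\le\kappa/\eta$ and $\|A_S\|\le K$.

**Curvature.** Write $q_t=y_{t-1}/\|y_{t-1}\|$. Call $t$ good if $\|y_t\|\le K\|y_{t-1}\|$. On the ball $\|B-A_S\|_F\le1$, each good normalized residual has norm at most $2K+1\le3K$, so its loss is quadratic. The other losses are convex. Moreover,

$$\operatorname{AM}\,\mathbf 1\{t\text{ good}\}\,q_tq_t^\top\succeq\Gamma(S)-K^{-2}I\succeq\tfrac\alpha2I.$$

Thus $F$ is $\alpha/2$-strongly convex on this ball.

**Gradient.** For $\|U\|_F=1$, we have $-\langle\nabla F(A_S),U\rangle=3K\operatorname{AM}Z'_t(S,U)$, where

$$Z_t'(S,U)=\frac1{3K}\nabla h\left(\frac{Sw_t}{\|Sx_{t-1}\|}\right)^{\!\top}U\frac{Sx_{t-1}}{\|Sx_{t-1}\|}.$$

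For fixed $S,U$, this variable is bounded by one and is conditionally centered by symmetry. It is unchanged by scaling $S$, so it suffices to consider $\|S\|=1$ and $\|S^{-1}\|\le\kappa/\eta$.

Replacing $S$ by $(I+M)S$, with $\|M\|\le1/2$, changes both normalized vectors by a relative amount at most $C\|M\|$. Since $\nabla h(p)/(3K)=p/\max\{3K,\|p\|\}$, it changes $Z'_t$ by at most $C\|M\|$. For larger $M$, boundedness gives the same estimate. Hence $Z_t'$ is $C\kappa/\eta$-Lipschitz in $(S,U)$. Lemma 2, with $p=2n^2$, gives

$$\|\nabla F(A_S)\|_F\le CKn\sqrt{L/T}$$

simultaneously for all such $S$, including the one chosen from the data.

**Conclusion.** Put $\rho=4\|\nabla F(A_S)\|_F/\alpha+3/\sqrt T$. Then $\rho\le Cn^3L^{5/2}/\sqrt T\le1$. On the sphere $\|B-A_S\|_F=\rho$,

$$F(B)-F(A_S)\ge\rho\big(\alpha\rho/4-\|\nabla F(A_S)\|_F\big)>\alpha/T.$$

By convexity, $F(B)-F(A_S)>\alpha/T$ outside the sphere as well. Every $\alpha/T$-minimizer therefore lies inside, which proves Eq. (10). Finally, $F$ has a 1-Lipschitz gradient and a minimizer of Frobenius norm at most $\sqrt nK+1$. Gradient descent from zero completes step 3 in polynomially many iterations. ∎

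### A.6 Proof of Proposition 1

Let $X_t=\log(\bar Q^{-1/2}Q_t\bar Q^{-1/2})$, so that $\sum_tX_t=0$. Averaging $e^{\pm X_t}\succeq I\pm X_t$ gives $\bar Q\preceq\operatorname{AM}Q_t$ and $\bar Q^{-1}\preceq\operatorname{AM}Q_t^{-1}$. Hence $\|X_t\|\le4\log\kappa$.

Put $M_j=\bar Q^{-1/2}\Delta A^{j-1}\bar Q^{1/2}$. Expanding $x_{t-1}$ in the independent noises expresses the information as

$$\sum_{j=1}^{T-1}\sum_{t=j+1}^T\operatorname{vec}(M_j)^\top\exp\big(X_{t-j}\otimes I-I\otimes X_t\big)\operatorname{vec}(M_j).$$

Use $e^X\succeq I+X$ once more. Each of $\sum_{t>j}X_{t-j}$ and $\sum_{t>j}X_t$ omits $j$ terms from a zero sum, so it has norm at most $4j\log\kappa$. The inner sum is therefore at least $(T-j-8j\log\kappa)\|M_j\|_F^2$. It is also nonnegative. ∎

## B PROOFS OF THE LOWER BOUNDS

Unless stationarity is specified, systems start from $x_{-2}=0$. For observed states and a common deterministic schedule,

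$$\operatorname{KL}(P_A\|P_B)=\tfrac12\sum_t\mathbb E_A\|Q_t^{-1/2}(A-B)x_{t-1}\|^2. \tag{19}$$

### B.1 Proof of Theorem 3

Suppose first that $V^{-1}AV$ and $V^{-1}BV$ are upper triangular with the same diagonal. Set

$$V_T=V\operatorname{diag}(T^{-1},\ldots,T^{-n}),\qquad Q=V_TV_T^\top.$$

This covariance is admissible for large $T$. In the coordinates $V_T^{-1}x$, the noise is standard and the two transitions differ by $O(1/T)$. Both converge to a diagonal matrix of norm below one, so the second moments of the states remain bounded. Equation (19) is then $O(1/T)$. Pinsker's inequality and consistency force $\Psi(A)=\Psi(B)$. Reversing the basis gives the same conclusion for lower triangular pairs.

Every $A$ with real spectrum is triangular in some real basis. Hence $\Psi(A)=\Psi(V\Theta V^{-1})$ for some $V$, where $\Theta$ is the diagonal matrix of sorted eigenvalues.

For an elementary matrix $G=I+\beta e_ie_j^\top$ with $i\ne j$, the matrix $G\Theta G^{-1}$ is triangular with diagonal $\Theta$. Thus replacing $V$ by $VG$ leaves $\Psi(V\Theta V^{-1})$ unchanged. Such column operations reduce any invertible $V$ to a diagonal matrix, which commutes with $\Theta$. Therefore $\Psi(A)=\Psi(\Theta)$. ∎

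### B.2 Proof of Proposition 2

**(a)** This rate is standard (see Simchowitz et al., 2018), and we include the short argument. Take $A=\beta\theta e_1^\top$ with $\beta=\frac13\sqrt{n/T}$. Let $\theta$ range over $4^n$ points of the unit ball at mutual distance at least $1/4$. The first state coordinate has variance at most $4/3$. Equation (19) gives $\operatorname{KL}(P_A\|P_0)\le2T\beta^2=2n/9$. By Fano's inequality, the error is at least $\beta/8$ with probability at least

$$1-\frac{2n/9+\log2}{n\log4}>\frac13.$$

**(b)** Take $Q_t=T^{2t}$. Equation (19) gives $\operatorname{KL}(P_0\|P_{1/2})=(T+1)/(8T^2)$. With $\kappa=T^{T+1}$, the probability of $\mathcal R$ tends to one under both models.

**(c)** For a standard normal $\gamma$, we have $\mathbb E|1+\beta\gamma|^{1/2}=1-\beta^2/8+o(\beta^2)$ as $\beta\to0$. Fix $\beta>0$ for which this expectation, denoted $q$, is below one. For $\theta\in\{0,1/2\}$, consider

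$$x_{t,1}=\theta x_{t-1,n}+\gamma_{t,1},\qquad x_{t,i+1}=x_{t-1,i}+(\beta|x_{t-1,i}|+q^{2n})\gamma_{t,i+1}\quad(i<n).$$

The transition satisfies $A^n=\theta I$. Under $\theta=0$,

$$\mathbb E|x_{t,i+1}|^{1/2}\le q\,\mathbb E|x_{t-1,i}|^{1/2}+q^n,$$

so $\mathbb E|x_{t,n}|^{1/2}\le Cq^n$. Coupling the models until their first disagreement bounds their total variation distance by

$$\sum_t\mathbb E_0\min\{1,|x_{t-1,n}|\}\le CTq^n.$$

Take $T=\lceil q^{-n/2}\rceil$. Under $\theta=0$, the second moments are at most $C^n$. Markov's inequality shows that $\mathcal R$ has probability tending to one for some $\kappa=e^{O(n)}$, and the coupling transfers this to $\theta=1/2$. Thus $L=O(n)$ and $\varepsilon\le e^{-cn}$ for large $n$.

**(d)** Compare two stationary models. The first has transition $a$, state variance $2$ and $R=2$. The second has transition $2a$, state variance $1$ and $R=3$. Their output autocovariances agree at lags zero and one. At lags $j\ge2$, they are $2a^j$ and $(2a)^j$. Both output covariance matrices dominate $2I$, and their Frobenius distance is $O(a^2\sqrt T)\to0$. The KL divergence between these centered Gaussian laws therefore tends to zero.

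**(e)** For $0\le a\le1/4$, take stationary systems with output $z_t=Hx_t$ and

$$A=\begin{pmatrix}a&0\\0&1/2\end{pmatrix},\qquad H=(1\ \ 1),\qquad X=\begin{pmatrix}1&-1\\-1&4\end{pmatrix},\qquad Q=X-AXA^\top.$$

The pair $(A,H)$ is observable. We have $\det Q>1$ and $0<\operatorname{tr}Q\le4$, so $Q$ is uniformly well conditioned. The stationary covariance is $X$, and $XH^\top=(0,3)^\top$. The output autocovariance at lag $j\ge0$ is therefore $HA^jXH^\top=3\cdot2^{-j}$ for every $a$. These centered Gaussian output processes have the same law. ∎
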